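# The Communication Price of Standardized Domain Distances in Federated Mutual Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated mutual transfer learning groups domains by the standardized distances between their local estimates. AdaGrP (Xu et al., 2024) comes with a recovery guarantee for every communication round, but its distances depend on $q\times q$ covariance matrices held by the clients. We determine what is lost when these matrices cannot be uploaded. Suppose that $M$ clients have private covariances with eigenvalues in $[1,\kappa]$, that the number and sizes of the subgroups are unknown, and that each client sends $o(q^2)$ bits in each of $R$ rounds. Fix $M,\kappa,R$ and an error level $\delta\le1/4$, and let $q\to\infty$. For worst-case designs and subgroup centers of norm at most $q^2$, the smallest squared standardized separation that permits exact recovery is, up to absolute constants,

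$$\big(1+\kappa/R^2\big)\sqrt{q\log(M/\delta)}.$$

The lower bound covers all randomized protocols with unlimited local computation. For two clients, our bounds differ by a factor of at most $\sqrt2\,(2R/(2R-1))^2$. A single round of $O(q^2)$ bits removes the term $\kappa/R^2$.

## 1. Introduction

In mutual transfer learning (Cheng et al., 2020), each domain borrows information from the other domains of its subgroup. Domain $i$, with subgroup label $k_i$, observes

$$y_i=X_i\beta+Z_i(\alpha_{k_i}+u_i)+\varepsilon_i,\qquad u_i\sim\mathcal N(0,\sigma_u^2I_q),\quad \varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2I).\tag{1}$$

Here $\beta\in\mathbb R^p$ is global and $\alpha_k\in\mathbb R^q$ is the center of subgroup $k$. The partition $\mathcal S$ into subgroups is called the *learnability structure*. DiffS (Xu et al., 2022) recovers it from the *standardized domain distances*

$$\Delta_{ij}=(\theta_i-\theta_j)^\top(\Sigma_i+\Sigma_j)^{-1}(\theta_i-\theta_j),\tag{2}$$

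where $\theta_i$ is the local estimate of $\alpha_{k_i}$ and $\Sigma_i$ is its covariance.

AdaGrP (Xu et al., 2024) moves this method to federated learning, where clients upload parameter vectors. Its Theorem 4.5 gives conditions for recovery in every round, including the first, after enough local steps. However, the server needs $\Sigma_i$ to evaluate (2), and $\Sigma_i$ depends on the private design of client $i$. It has order $q^2$ entries and can change whenever the design drifts.

We ask whether a better protocol could keep the guarantee without this upload, for example by sketching, local whitening or more local steps. A negative answer faces two challenges.

**(1) A One-Bit Target:** For a pair of clients, the server only decides whether they belong together. It need not solve a linear system, so lower bounds for distributed optimization do not settle the question.

**(2) A Signal at the Scale of the Noise:** Under the null, $\Delta_{ij}$ has mean $q$ and standard deviation $\sqrt{2q}$. The critical signal also has order $\sqrt q$. A lower bound must therefore control what arbitrary messages reveal about fluctuations of relative size $q^{-1/2}$.

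Our contributions, for fixed $M,\kappa,R,\delta$ and $q\to\infty$, are as follows.

- **A lower bound for all protocols:** With $o(q^2)$ bits and $R$ rounds, the worst-case squared separation must exceed the centralized one by a factor of order $1+\kappa/R^2$.
- **A matching protocol:** A polynomial version of (2) attains this factor with $O(Mq\log^2q)$ bits per client per round.
- **An example:** For $\kappa\ge600R^2$, we construct a two-client problem that DiffS solves with probability at least $0.99$. No $R$-round protocol with $o(q^2)$ bits exceeds $0.51$.

**Notations:** $\Phi$ is the standard normal distribution function, $z_t=\Phi^{-1}(1-t)$, and $\Phi_d(t)=\Phi(\Phi^{-1}(t)+d)$. $T_n$ is the Chebyshev polynomial of degree $n$. Matrices carry the Frobenius inner product and norm unless stated otherwise. $\mathbf 1_g$ is the indicator function of a point $g$.

## 2. Background

### 2.1. Problem Formulation

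Fix $M\ge2$, $R\ge1$, $\kappa>1$ and $\delta\in(0,1/4]$. The variances $\sigma_u^2,\sigma_\varepsilon^2>0$ are known, with units chosen so that $\sigma_u^2<1$. Each design $(X_i,Z_i)$ has full column rank. Client $i$ can therefore compute its generalized least squares estimate $\theta_i\sim\mathcal N(\alpha_{k_i},\Sigma_i)$, together with $\Sigma_i$. Write $S_{ij}=\Sigma_i+\Sigma_j$ and $\mu_{ij}=S_{ij}^{-1/2}(\alpha_{k_i}-\alpha_{k_j})$.

**Condition 1 (Separation $\gamma$).** For all $i$ and $k$, $I\preceq\Sigma_i\preceq\kappa I$ and $\|\alpha_k\|\le q^2$. Whenever $k_i\ne k_j$,

$$\|\mu_{ij}\|^2\ge\gamma\sqrt{2q}.$$

The number of subgroups is unknown, and singletons are allowed. The bound on $\|\alpha_k\|$ allows estimates to be encoded with finitely many bits. A sequence of procedures *succeeds at* $\gamma$ if

$$\limsup_{q\to\infty}\ \sup\ \mathbb P(\widehat{\mathcal S}\ne\mathcal S)\le\delta,$$

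where the supremum is over all instances of (1) that satisfy Condition 1.

### 2.2. Recovery with Limited Communication

In each of $R$ rounds, every client sends a string of $B$ bits. The string may be any measurable function of the client's data, the messages of earlier rounds, and public or private randomness. Thus the server's broadcasts are free. After the last round, the server outputs $\widehat{\mathcal S}$.

A sequence of protocols is *subquadratic* if $B=o(q^2)$. Let $\gamma_R^*$ be the infimum of the values $\gamma$ at which some subquadratic $R$-round protocol succeeds. Our bounds use the constants

$$\underline\gamma=z_\delta+z_{\delta/\lfloor M/2\rfloor},\qquad \overline\gamma=2z_{\delta/\binom M2}.$$

Both have order $\sqrt{\log(M/\delta)}$, and they coincide for $M=2$. With $c=(\kappa+1)/(\kappa-1)$, we also define

$$\Lambda_n=\frac{T_n(c)+1}{T_n(c)-1}=\coth^2\!\big(n\operatorname{artanh}\kappa^{-1/2}\big).$$

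The inequalities $\tanh(nx)\le n\tanh x$ and $\coth^2x\le1+x^{-2}$ give

$$\kappa/n^2\le\Lambda_n\le1+\kappa/n^2.\tag{3}$$

## 3. Methodology

### 3.1. Polynomial Standardization

We replace the inverse in (2) by the classical Chebyshev approximation

$$P_R(x)=\frac{T_{2R-1}(c)-T_{2R-1}\big(c-x/(\kappa-1)\big)}{x\,\big(T_{2R-1}(c)-1\big)}.$$

This is a polynomial of degree $2R-2$, and $1\le xP_R(x)\le\Lambda_{2R-1}$ on $[2,2\kappa]$. The null mean of the resulting distance depends on the private covariances, so we calibrate it with simulated estimates.

**Algorithm 1 (Polynomial Standardization).** Set $\Lambda=\Lambda_{2R-1}$ and $\ell=\lceil\log q\rceil$.

1. Client $i$ sets $\theta_i^0=\theta_i$ and draws $\theta_i^1,\dots,\theta_i^\ell$ independently from $\mathcal N(0,\Sigma_i)$. It uploads these vectors in round 1. Let $v_{ij}^l=\theta_i^l-\theta_j^l$.
2. In round $r=2,\dots,R$, for every pair $i<j$ and every $l$, clients $i$ and $j$ multiply $S_{ij}^{r-2}v_{ij}^l$ by their own covariances and upload the results. The sum is $S_{ij}^{r-1}v_{ij}^l$.
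3. From inner products of these vectors, the server computes $\widehat\Delta_{ij}^l=(v_{ij}^l)^\top P_R(S_{ij})v_{ij}^l$.
4. The server links $i$ and $j$ if $\widehat\Delta_{ij}^0-\frac1\ell\sum_{l=1}^\ell\widehat\Delta_{ij}^l\le\frac12\overline\gamma\Lambda\sqrt{2q}$. It returns the connected components.

### 3.2. Hard Instances from Two Reflections

We construct a well-separated alternative and a weakly separated decoy that no subquadratic $R$-round protocol can tell apart. Let $n=2R$ and consider the dihedral group

$$\mathsf G=\langle a_1,a_2\mid a_1^2=a_2^2=(a_1a_2)^n=e\rangle.$$

Its Cayley graph is a cycle of length $2n$. The vertex opposite $e$ is the central involution $w=(a_1a_2)^R$, which is not a product of fewer than $n$ generators. Every complex irreducible representation $\rho$ can be taken real and orthogonal. It has dimension $d_\rho\le2$ and satisfies $\rho(w)=\epsilon_\rho I$ with $\epsilon_\rho=\pm1$. Put

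$$S_\rho=(\kappa+1)I-\frac{\kappa-1}2\big(\rho(a_1)+\rho(a_2)\big),\qquad \omega_\rho=\frac{d_\rho}{n}\operatorname{tr}S_\rho^{-1},\qquad \omega_\pm=\sum_{\epsilon_\rho=\pm1}\omega_\rho .$$

Fix a small $\eta>0$, chosen in Appendix A.4. Set $r_\rho=\eta\omega_\rho/\omega_+$ if $\epsilon_\rho=1$, and $r_\rho=(1-\eta)\omega_\rho/\omega_-$ otherwise. Let $\mathcal R$ be a block diagonal representation on $\mathbb R^q$ with $N_\rho$ copies of each $\rho$, where $N_\rho d_\rho/q\to r_\rho$. Copies of the trivial representation absorb the rounding.

Let $h=(1+\eta)\sqrt2\,\gamma/\omega_+$. Let $\Gamma_\pm$ be the diagonal matrix equal to $hd_\rho^2/(nr_\rho\sqrt q)$ on the copies of each $\rho$ with $\epsilon_\rho=\pm1$, and zero elsewhere. Let $\Gamma_0=0$.

For $\star\in\{0,+,-\}$, define a two-client experiment $\mathbb P_\star$ as follows. Draw independently a Haar matrix $Q\in O(q)$, a vector $\alpha\sim\mathcal N(0,q^2I)$ and a shift $s\sim\mathcal N(0,\Gamma_\star)$. The clients have centers $\alpha$ and $\alpha+Qs$, and covariances

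$$\Sigma_i=\frac{\kappa+1}2I-\frac{\kappa-1}2\,Q\mathcal R(a_i)Q^\top,\qquad i=1,2.\tag{4}$$

These covariances have eigenvalues $1$ and $\kappa$. There is one subgroup under $\mathbb P_0$. There are two under the alternative $\mathbb P_+$ and under the decoy $\mathbb P_-$.

## 4. Theoretical Analysis

Section 4.1 records the centralized benchmark. Section 4.2 gives the price of subquadratic communication.

### 4.1. Recovery in the Centralized Setting

**Theorem 4.1.** *No estimator succeeds at any $\gamma<\underline\gamma$, even with access to all the data. For every $\gamma>\overline\gamma$, a one-round protocol with $B=O(q^2)$ succeeds at $\gamma$.*

*Remark 4.2.* The proof, in Appendices A.1 and A.2, uses standard arguments. The second statement shows that the restriction $B=o(q^2)$ below cannot be relaxed to $O(q^2)$.

### 4.2. Recovery in the Federated Setting

The lower bound rests on a communication game. Let $m\ge4$ be even and $J=\operatorname{diag}(I_{m/2},-I_{m/2})$. Draw independently a uniform unit vector $x_0\in\mathbb R^m$ and Haar matrices $O_1,\dots,O_R\in SO(m)$. Client 1 holds the $O_t$ with $t$ odd. Client 2 holds $x_0$ and the $O_t$ with $t$ even. For $\lambda\in\mathbb R$, set

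$$x_t=O_tx_{t-1},\qquad \tau=\sqrt{m/2}\;x_R^\top Jx_R,\qquad L=e^{\lambda\tau}/\mathbb Ee^{\lambda\tau}.$$

**Lemma 4.3 (Hidden fluctuation).** *Every $R$-round protocol with $B$-bit messages and output $\varphi\in[0,1]$ satisfies*

$$\big|\mathbb E[(L-1)\varphi]\big|\le C_{R,\lambda}\,(B/m^2)^{1/4},$$

*where $C_{R,\lambda}$ depends only on $R$ and $\lambda$.*

The proof is in Appendix A.3. In the next theorem, "split" is the event that the two clients are assigned to different subgroups.

**Theorem 4.4 (Two clients).** *Fix $\gamma>0$. The instances drawn by $\mathbb P_0$ and $\mathbb P_+$ satisfy Condition 1 with probability $1-o(1)$. Every subquadratic $R$-round protocol satisfies*

$$\mathbb P_+(\mathrm{split})\le\Phi_d\big(\mathbb P_0(\mathrm{split})\big)+o(1),\qquad d=\sqrt2\,\gamma/\Lambda_{2R}.$$

**Theorem 4.5 (Main result).** *For all fixed $M\ge2$, $R\ge1$, $\kappa>1$ and $\delta\in(0,1/4]$,*

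$$\underline\gamma\,\max\{1,\Lambda_{2R}/\sqrt2\}\ \le\ \gamma_R^*\ \le\ \overline\gamma\,\Lambda_{2R-1}.$$

*Hence $\gamma_R^*\asymp(1+\kappa/R^2)\sqrt{\log(M/\delta)}$ with absolute constants. Algorithm 1 attains the upper bound with $B=O(Mq\log^2q)$.*

*Remark 4.6.* The proofs are in Appendices A.4 and A.5. Order $\sqrt\kappa$ rounds are necessary and sufficient to come within a constant factor of the centralized separation. Since $P_1$ is constant, the calibrated Euclidean distance is rate-optimal among subquadratic one-round protocols. For $M=2$, concavity of $\tanh$ shows that the ratio of our bounds is at most $\sqrt2\,(2R/(2R-1))^2$.

**Corollary 4.7.** *Let $\gamma=5$ and $\kappa\ge600R^2$, and draw the data from $\frac12(\mathbb P_0+\mathbb P_+)$. For large $q$, thresholding $\Delta_{12}$ at the $0.99$ quantile of $\chi_q^2$, as DiffS does, is correct with probability at least $0.99$. Every subquadratic $R$-round protocol is eventually correct with probability at most $0.51$.*

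*Remark 4.8.* When DiffS is correct here, Assumption 3.1 and the DiffS constraint of Xu et al. (2024) hold. Their per-round guarantee lets the server evaluate (2), so the corollary does not contradict it. The corollary shows that no compression to $o(q^2)$ bits and no amount of local computation can replace that access. Knowing the spectra does not help either, because the pair (4) is fixed up to a common rotation.

## 5. Related Work

**Centralized Recovery.** Ndaoud (2022) and Chen & Yang (2021) give sharp exact-recovery thresholds for isotropic Gaussian mixtures. Even et al. (2024) give minimax rates for many balanced clusters. For matching with an unknown number of outliers and scalar noise levels, Minasyan et al. (2023) obtain the high-dimensional rate that appears in Theorem 4.1. None of these works restricts communication.

**Distributed Testing.** The closest statistical results concern Gaussian mean testing with limited communication (Acharya et al., 2020; Szabó et al., 2023; Canonne & Nimitt, 2026). There the covariance is a known multiple of the identity, and one round of order $q$ bits attains the centralized rate. Theorem 4.5 shows that private covariances impose a further cost, which persists for every $B=o(q^2)$.

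**Rounds and Conditioning.** Arjevani & Shamir (2015) prove lower bounds of order $\sqrt\kappa$ on the rounds of distributed optimization, under a structural assumption on the algorithm. Their bound for arbitrary messages covers one round, and that of Dagan et al. (2019) covers one-way protocols. Both concern the output of a vector. Chewi et al. (2023) and Dereziński et al. (2026) prove related bounds for matrix-vector queries. The idea of matching low moments under a random rotation comes from this query literature. Our bound concerns a one-bit decision and allows arbitrary messages over several rounds.

**Proof Techniques.** The order of revelation in Lemma 4.3 follows pointer chasing (Nisan & Wigderson, 1993). Its last step is related to the Gap-Hamming bound of Chakrabarti & Regev (2012) and to the use of spherical harmonics by Klartag & Regev (2011). Bounding an eigenvalue through its multiplicity is the argument of Sarnak & Xue (1991). The alternating block form in Lemma A.4 resembles the CMV factorization (Cantero et al., 2003). Kong & Valiant (2018) use polynomial approximation to estimate quadratic forms in an inverse covariance.

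## A. Proof of Theorems

### A.1. Reductions and the Lower Bound in Theorem 4.1

**Realizing the covariances.** Given $\Sigma_i\succeq I$, take $\beta=0$ and

$$(X_i,Z_i)=\operatorname{diag}\big(I_p,\ \sigma_\varepsilon(\Sigma_i-\sigma_u^2I)^{-1/2}\big).$$

Then $\theta_i$ has covariance $\Sigma_i$, and the client's data are equivalent to $(\theta_i,\Sigma_i)$ together with independent noise. All our lower bounds use these designs.

**Removing the common center.** Suppose two clients have centers $\alpha$ and $\alpha+s'$, where $\alpha\sim\mathcal N(0,q^2I)$ is independent of everything else. Write $\theta_1=\alpha+\xi_1$. Given the covariances, the shift and both noises, $\theta_1$ has law $\mathcal N(\xi_1,q^2I)$. Its total variation distance from $\mathcal N(0,q^2I)$ is at most $\|\xi_1\|/q$, whose mean is at most $\sqrt{\kappa/q}$.

Up to $o(1)$ in total variation, $\theta_1$ is thus independent of $(\Sigma_1,\Sigma_2,\theta_2-\theta_1)$ and can be treated as public randomness. In the resulting *reduced experiment*, client 1 holds $\Sigma_1$ and client 2 holds $(\Sigma_2,\theta_2-\theta_1)$.

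**Lemma A.1.** *Let $S\succ0$ and $\Gamma\succeq0$. Suppose the eigenvalues $e_k$ of $S^{-1}\Gamma$ are uniformly $O(q^{-1/2})$ and $\frac12\sum_ke_k^2\to d^2>0$. Any test of $\mathcal N(0,S)$ against $\mathcal N(0,S+\Gamma)$ with level $t_q$ has power at most $\Phi_d(t_q)+o(1)$.*

*Proof.* In whitened eigencoordinates $\xi_k$, the log-likelihood ratio is

$$\frac12\sum_k\Big(\frac{e_k}{1+e_k}\xi_k^2-\log(1+e_k)\Big).$$

By Lyapunov's theorem, it converges to $\mathcal N(-d^2/2,d^2)$ under the null and to $\mathcal N(d^2/2,d^2)$ under the alternative. The Neyman–Pearson lemma gives the claim. ∎

**Lemma A.2.** *Let $\mathbb P_0,\mathbb P_+$ be two-client experiments with a random center $\alpha$ as above, having one and two subgroups respectively. Suppose both satisfy Condition 1 with probability $1-o(1)$. Suppose also that every subquadratic $R$-round protocol obeys $\mathbb P_+(\mathrm{split})\le\Phi_d(\mathbb P_0(\mathrm{split}))+o(1)$. If such a protocol for $M$ clients succeeds at $\gamma$, then $d\ge\underline\gamma$. The same holds with unrestricted estimators in both places.*

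*Proof.* Draw $M'=\lfloor M/2\rfloor$ pairs independently from $\mathbb P_0$. If $M$ is odd, add a client with covariance $I$ and an independent $\mathcal N(0,q^2I)$ center. Alternative $j$ draws pair $j$ from $\mathbb P_+$ instead, and we call its partition $\mathcal S_j$. Independently drawn centers are at distance of order $q^{3/2}$, so Condition 1 holds with probability $1-o(1)$ in all these experiments.

The events $\{\widehat{\mathcal S}=\mathcal S_j\}$ are disjoint errors under the null. One of them therefore has null probability at most $\delta/M'+o(1)$. Under alternative $j$, it has probability at least $1-\delta-o(1)$. Simulating all clients outside pair $j$ with public randomness turns this event into a two-client test with the same $R$ and $B$. Thus $1-\delta\le\Phi_d(\delta/M')$, which is the claim. ∎

For the lower bound in Theorem 4.1, take $\Sigma_1=\Sigma_2=I$. Let the shift be $0$ under the null and $s'\sim\mathcal N(0,2\gamma'\sqrt{2/q}\,I)$ under the alternative, where $\gamma'>\gamma$. Then $\|\mu_{12}\|^2/\sqrt{2q}\to\gamma'$ in probability. Lemma A.1 applies to $\theta_2-\theta_1$ with $d=\gamma'$. By Lemma A.2, success at $\gamma$ requires $\gamma'\ge\underline\gamma$. Now let $\gamma'\downarrow\gamma$. ∎

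### A.2. The Upper Bounds

Consider step 4 of Algorithm 1 with $\widehat\Delta_{ij}^l=(v_{ij}^l)^\top H_{ij}v_{ij}^l$. Assume that $H_{ij}$ depends only on the covariances and that $G=S_{ij}^{1/2}H_{ij}S_{ij}^{1/2}$ satisfies $I\preceq G\preceq\Lambda I$. We show success at every $\gamma\ge\overline\gamma\Lambda$.

The average over $l\ge1$ has mean $\operatorname{tr}G$ and variance at most $2q\Lambda^2/\ell=o(q)$. With $\mu=\mu_{ij}$ and $\xi\sim\mathcal N(0,I)$, the statistic in step 4 therefore equals

$$\mu^\top G\mu+2\mu^\top G\xi+(\xi^\top G\xi-\operatorname{tr}G)+o_P(\sqrt q).$$

The bracket has standard deviation between $\sqrt{2q}$ and $\Lambda\sqrt{2q}$. By the Berry–Esseen theorem, it is asymptotically normal uniformly in $G$.

If $k_i=k_j$, the first two terms vanish. Otherwise their sum is at least $(1-o_P(1))\|\mu\|^2$, and $\|\mu\|^2$ is at least twice the threshold. In both cases the pair is misjudged with probability at most $1-\Phi(\overline\gamma/2)+o(1)=\delta/\binom M2+o(1)$. A union bound proves success.

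**Algorithm 1.** Here $G=S_{ij}P_R(S_{ij})$, so $\Lambda=\Lambda_{2R-1}$ is valid. With probability $1-o(1)$, all transmitted vectors have norm $O(q^2)$. Clip their coordinates to $[-q^3,q^3]$ and round them to multiples of $q^{-3}$. Over $R$ rounds this changes each vector by $O(q^{-5/2})$ and each statistic by $O(q^{-1/2})$. Each client sends at most $M(\ell+1)$ vectors per round, so $B=O(Mq\log^2q)$.

**One round with $O(q^2)$ bits.** For $t\in(0,1)$, a volume argument gives a $t$-net of $\{\Sigma:I\preceq\Sigma\preceq\kappa I\}$ in operator norm with at most $(1+2\kappa/t)^{q^2}$ points. Each client performs step 1 and also sends a nearest net point $\widehat\Sigma_i$. Since $S_{ij}\succeq2I$,

$$(1-t)S_{ij}\preceq\widehat\Sigma_i+\widehat\Sigma_j\preceq(1+t)S_{ij}.$$

Thus $H_{ij}=(1+t)(\widehat\Sigma_i+\widehat\Sigma_j)^{-1}$ allows $\Lambda=(1+t)/(1-t)$. Taking $t$ small completes the proof of Theorem 4.1. ∎

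### A.3. Proof of Lemma 4.3

For a law on the unit sphere or on $SO(m)$, let $\mathcal W(\cdot)$ be its quadratic Wasserstein distance from the uniform law, in the Euclidean or Frobenius norm. We use the transport inequality

$$\mathcal W(\pi)^2\le\frac{C}{m}\,\mathrm{KL}(\pi\,\|\,\mathrm{Haar})\quad\text{for every law }\pi\text{ on }SO(m),\tag{5}$$

where $C$ is absolute. It follows from the logarithmic Sobolev inequality on $SO(m)$ (Meckes, 2019, Chapter 5) and the theorem of Otto & Villani (2000).

The function $x^\top Jx$ is centered and 2-Lipschitz on the sphere. By Lévy's inequality, $\tau$ is sub-Gaussian uniformly in $m$, so $\mathbb EL^2\le C_\lambda$. Writing $x_R$ as a normalized Gaussian vector shows that $\tau\Rightarrow\mathcal N(0,1)$. By uniform integrability, $\tau\Rightarrow\mathcal N(\lambda,1)$ under the law tilted by $L$. Below, the constant $C_\lambda$ may change from line to line.

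**Step 1: the vectors stay nearly uniform.** Fix all the randomness of the protocol. Let $\Pi_j$ consist of the messages sent by the holder of $O_j$ in rounds $j-1$ and $j$, where round 0 is empty. Then $\Pi_j$ is a function of that client's input and $\Pi_1,\dots,\Pi_{j-1}$. The output is a function of $\Pi_1,\dots,\Pi_R$ and the input of the client who does not hold $O_R$. Define

$$\mathcal F_j=\sigma(\Pi_1,\dots,\Pi_j,\ x_0,\dots,x_{j-2}).$$

Passing from $\mathcal F_j$ to $\mathcal F_{j+1}$ reveals $x_{j-1}$ and $\Pi_{j+1}$. Both are determined by $\mathcal F_j$ and the input of the client who does not hold $O_j$. By induction, the two inputs are conditionally independent given each $\mathcal F_j$. It also follows that $O_j$ has the same conditional law $\pi_j$ given $\mathcal F_j$ as given $\mathcal F_{j+1}$.

The matrix $O_j$ is independent of $x_0,\dots,x_{j-2}$, so

$$\mathbb E\,\mathrm{KL}(\pi_j\|\mathrm{Haar})=I(O_j;\Pi_1,\dots,\Pi_j\mid x_0,\dots,x_{j-2})\le2RB.$$

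By (5), $\mathbb E\mathcal W(\pi_j)^2\le m\varepsilon$, where $\varepsilon=2CRB/m^2$.

Let $\nu_j$ be the law of $x_{j-1}$ given $\mathcal F_j$. Then $\nu_1$ is uniform, and $\nu_{j+1}$ is the law of $Ox_{j-1}$ for $O\sim\pi_j$ and fixed $x_{j-1}$. Couple $O$ optimally with a Haar matrix $O'$. Independently, couple $x\sim\nu_j$ optimally with a uniform $x'$. Since $O'x$ is uniform for every $x$, and $O-O'$ has operator norm at most 2,

$$\mathbb E[\mathcal W(\nu_{j+1})^2\mid\mathcal F_j]\le\mathbb E\|(O-O')x\|^2\le\frac2m\mathcal W(\pi_j)^2+8\,\mathcal W(\nu_j)^2.$$

Iterating gives

$$\mathbb E\mathcal W(\nu_R)^2\le8^R\varepsilon,\qquad\mathbb E\mathcal W(\pi_R)^2\le m\varepsilon.\tag{6}$$

**Step 2: the tilt has small operator norm.** Regard $\tau$ and $L$ as functions of $(x,O)=(x_{R-1},O_R)$, so that

$$\tau(x,O)=\sqrt{m/2}\,\langle xx^\top,O^\top JO\rangle.$$

By invariance, $L$ integrates to 1 in each variable separately. Let $\mathcal T:L^2(\mathbb S^{m-1})\to L^2(SO(m))$ be the operator with kernel $L-1$.

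The kernel of $\mathcal T^*\mathcal T$ is rotation invariant, so this operator is scalar on the spherical harmonics of each degree. It vanishes in degree 0 by centering, and in degree 1 because $L$ is even in $x$. Every other degree has multiplicity at least $(m+2)(m-1)/2\ge m^2/2$. Since $\operatorname{tr}\mathcal T^*\mathcal T=\mathbb E(L-1)^2\le C_\lambda$, the operator norm of $\mathcal T$ is at most $C_\lambda/m$.

Applying this entrywise to matrix-valued functions $f,g$, and then using Cauchy–Schwarz, gives

$$|\mathcal B(f,g)|\le\frac{C_\lambda}m\|f\|_{L^2}\|g\|_{L^2},\qquad\mathcal B(f,g):=\iint(L-1)\langle f(x),g(O)\rangle\,dx\,dO.\tag{7}$$

**Step 3: transporting the tilt.** Let $\bar L=\int L(x_{R-1},O)\,\pi_R(dO)$. This is the conditional expectation of $L$ given $\mathcal F_R$ and the input of the client who does not hold $O_R$. These determine $\varphi$, so Pinsker's inequality gives

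$$|\mathbb E[(L-1)\varphi]|\le\mathbb E|\bar L-1|\le\sqrt{-2\,\mathbb E\log\bar L}.\tag{8}$$

Condition on $\mathcal F_R$ and construct auxiliary variables, with expectation $\widetilde{\mathbb E}$. Draw $(x',O')$ with density $L$. Both of its marginals are uniform. Generate $x\sim\nu_R$ from $x'$, and $O\sim\pi_R$ from $O'$, by applying the two optimal coupling kernels independently. By data processing,

$$I(x;O)\le I(x';O')=\widetilde{\mathbb E}\log L(x',O').$$

For each $x$, the Gibbs variational inequality gives

$$\log\int L(x,\cdot)\,d\pi_R\ge\widetilde{\mathbb E}[\log L(x,O)\mid x]-\mathrm{KL}\big(\mathrm{Law}(O\mid x)\,\|\,\pi_R\big).$$

The last term averages to $I(x;O)$. Therefore

$$\mathbb E[\log\bar L\mid\mathcal F_R]\ge\lambda\,\widetilde{\mathbb E}[\tau(x,O)-\tau(x',O')].\tag{9}$$

Define

$$f(x')=\widetilde{\mathbb E}[xx^\top\mid x'],\quad g(O')=\widetilde{\mathbb E}[O^\top JO\mid O'],\quad f_0(x')=x'x'^\top,\quad g_0(O')=O'^\top JO'.$$

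Write $L=1+(L-1)$. Because $(x_{R-1},O_R)$ has conditional law $\nu_R\otimes\pi_R$, we obtain

$$\widetilde{\mathbb E}[\tau(x,O)-\tau(x',O')]=\mathbb E[\tau\mid\mathcal F_R]+\sqrt{m/2}\,\big(\mathcal B(f-f_0,g)+\mathcal B(f_0,g-g_0)\big).$$

By Jensen's inequality, the $L^2$ norms satisfy

$$\|f-f_0\|\le2\mathcal W(\nu_R),\qquad\|g-g_0\|\le2\mathcal W(\pi_R),\qquad\|g\|\le\sqrt m,\qquad\|f_0\|=1.$$

Thus (7) and (9) give

$$\mathbb E[\log\bar L\mid\mathcal F_R]\ge\lambda\,\mathbb E[\tau\mid\mathcal F_R]-C_\lambda\big(\mathcal W(\nu_R)+\mathcal W(\pi_R)/\sqrt m\big).$$

Take expectations. The first term on the right vanishes because $\mathbb E\tau=0$. By (6), $-\mathbb E\log\bar L\le C_{R,\lambda}\sqrt\varepsilon$, and (8) finishes the proof. ∎

### A.4. Proof of Theorem 4.4

For a vector $v$ in an orthogonal representation $\varrho$ of $\mathsf G$, its *Gram function* is $\psi_v(g)=\langle v,\varrho(g)v\rangle$. It lies in the space $V$ of real functions on $\mathsf G$ with $\psi(g)=\psi(g^{-1})$. Call $\psi\in V$ *positive* if the matrix $[\psi(g^{-1}g')]_{g,g'}$ is positive definite.

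**Lemma A.3.** *Suppose two orthogonal representations of $\mathsf G$ are isomorphic, and vectors $v,v'$ in them have the same Gram function. Then an orthogonal intertwiner maps $v$ to $v'$.*

*Proof.* The map $\varrho(g)v\mapsto\varrho'(g)v'$ extends to an isometric intertwiner between the subspaces spanned by the two orbits. By complete reducibility, their orthogonal complements are isomorphic. The orthogonal polar factor of such an isomorphism is again an intertwiner. Take the direct sum of the two maps. ∎

**Lemma A.4 (Embedding the game).** *Let $\psi\pm b\mathbf 1_w$ both be positive. From their inputs in Lemma 4.3, and without communication, client 1 can construct a matrix $A_1$, and client 2 a matrix $A_2$ and a vector $u$, with the following properties. The map $a_i\mapsto A_i$ defines an orthogonal representation isomorphic to $m$ copies of the regular representation. The Gram function of $u$ is $\psi+b\,(x_R^\top Jx_R)\mathbf 1_w$.*

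*Proof.* Write $a_t=a_1$ for odd $t$ and $a_t=a_2$ for even $t$. Let $E_0=\{e,a_2\}$ and $E_t=E_{t-1}\cup a_tE_{t-1}$. For $t\le R-1$, the set $E_t$ consists of $2t+2$ consecutive vertices of the left Cayley cycle, and $a_tE_t=E_t$. The cycle has length $4R$, so $E_{R-1}$ contains no opposite vertices. Since $w$ is central, $g^{-1}g'\ne w$ for all $g,g'\in E_{R-1}$.

Equip the group algebra $\mathbb R[\mathsf G]$ with the two inner products

$$\langle g,g'\rangle_\pm=(\psi\pm b\mathbf 1_w)(g^{-1}g').$$

Left multiplication is orthogonal for both, and they agree on $\operatorname{span}E_{R-1}$. Identify the two spaces with one Euclidean space $\mathcal H$, using isometries that agree on this span. We obtain two orthogonal copies $\varrho^\pm$ of the regular representation on $\mathcal H$. The common image $u_0$ of $e$ has Gram function $\psi\pm b\mathbf 1_w$ under $\varrho^\pm$.

Put $\mathcal H_t=\operatorname{span}E_t$ for $0\le t<R$, $\mathcal H_t=\{0\}$ for $t<0$, and $\mathcal H_t=\mathcal H$ for $t\ge R$. Let $\mathcal K_t=\mathcal H_t\ominus\mathcal H_{t-1}$. For $0\le t\le R+1$, the map $\varrho^\pm(a_t)$ preserves $\mathcal H_t$ and $\mathcal H_{t-2}$. It therefore restricts to a block $D_t^\pm$ on $\mathcal K_{t-1}\oplus\mathcal K_t$. The odd blocks make up $\varrho^\pm(a_1)$ and the even blocks make up $\varrho^\pm(a_2)$. For $t<R$ we have $D_t^+=D_t^-$, since both come from the same permutation of $E_t$.

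On $\mathcal H\otimes\mathbb R^m$, define the representation

$$\widetilde\varrho=\varrho^+\otimes\tfrac12(I+J)+\varrho^-\otimes\tfrac12(I-J).$$

Let $U$ act on $\mathcal K_t\otimes\mathbb R^m$ as $I\otimes O_R\cdots O_{t+1}$, which is the identity for $t=R$. Set

$$A_i=U^\top\widetilde\varrho(a_i)U,\qquad u=u_0\otimes x_0.$$

For $1\le t\le R$, the restriction of $U$ to $(\mathcal K_{t-1}\oplus\mathcal K_t)\otimes\mathbb R^m$ factors as

$$(I\otimes O_R\cdots O_{t+1})\cdot\operatorname{diag}(I\otimes O_t,\ I).$$

If $t<R$, the first factor commutes with the block $D_t^+\otimes I$. If $t=R$, it is the identity. So the conjugated block $t$ depends only on $O_t$. The blocks $0$ and $R+1$ are unchanged by the conjugation. Hence client $i$ can construct $A_i$.

Finally, $u_0\in\mathcal K_0$ gives $Uu=u_0\otimes x_R$, whose Gram function under $\widetilde\varrho$ is the stated one. ∎

We now prove the theorem in the reduced experiment. Let $S$ be the block diagonal matrix with $N_\rho$ copies of each $S_\rho$. Under $\mathbb P_\star$ we have $\theta_2-\theta_1=Qv$, where $v\sim\mathcal N(0,S+\Gamma_\star)$ is independent of $Q$.

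**Step 1: two identities.** Let $\chi_\rho$ be the character of $\rho$. The regular character is $\sum_\rho d_\rho\chi_\rho=2n\mathbf 1_e$. Translating by $w$ gives $\sum_\rho\epsilon_\rho d_\rho\chi_\rho=2n\mathbf 1_w$. Therefore

$$\frac1n\sum_{\epsilon_\rho=\pm1}d_\rho\chi_\rho=\mathbf 1_e\pm\mathbf 1_w.\tag{10}$$

Let $Y_\rho=\frac12(\rho(a_1)+\rho(a_2))$, so that $S_\rho=(\kappa-1)(cI-Y_\rho)$. We have $T_2(Y_\rho)=\frac12(\rho(a_1a_2)+\rho(a_1a_2)^{-1})$. Since $T_n=T_R\circ T_2$, it follows that $T_n(Y_\rho)=\rho(w)=\epsilon_\rho I$.

The polynomial $P(y)=(T_n(c)-T_n(y))/(c-y)$ has degree $n-1$. Expanding $P(\frac12(a_1+a_2))$ in the group algebra therefore produces no term $w$, and so $\sum_\rho\epsilon_\rho d_\rho\operatorname{tr}P(Y_\rho)=0$. On the other hand, $P(Y_\rho)=(\kappa-1)(T_n(c)-\epsilon_\rho)S_\rho^{-1}$. Hence $(T_n(c)-1)\omega_+=(T_n(c)+1)\omega_-$, that is,

$$\omega_+=\Lambda_{2R}\,\omega_-.\tag{11}$$

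**Step 2: the alternative is separated and the decoy is weak.** Under $\mathbb P_+$, the law of large numbers gives

$$\frac{\|\mu_{12}\|^2}{\sqrt q}=\frac{s^\top S^{-1}s}{\sqrt q}\to h\omega_+=(1+\eta)\sqrt2\,\gamma$$

in probability. The centers have norm $O_P(q^{3/2})$. Thus Condition 1 holds with probability $1-o(1)$ under $\mathbb P_0$ and $\mathbb P_+$.

Let $c_*=\max_\rho d_\rho\operatorname{tr}S_\rho^{-2}/(\operatorname{tr}S_\rho^{-1})^2$. Since $d_\rho\le2$ and $S_\rho\succ0$, we have $c_*<2$. By the choice of $r_\rho$ and (11),

$$\frac12\operatorname{tr}(S^{-1}\Gamma_-)^2\to\frac{h^2}2\sum_{\epsilon_\rho=-1}\frac{d_\rho^3\operatorname{tr}S_\rho^{-2}}{n^2r_\rho}\le\frac{c_*h^2\omega_-^2}{2(1-\eta)}=\frac{c_*(1+\eta)^2}{1-\eta}\cdot\frac{\gamma^2}{\Lambda_{2R}^2}.$$

Choose $\eta$ so that $c_*(1+\eta)^2\le2(1-\eta)$. Any protocol is a randomized test based on $v$, so Lemma A.1 gives

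$$\mathbb P_-(\mathrm{split})\le\Phi_d(\mathbb P_0(\mathrm{split}))+o(1),\qquad d=\sqrt2\,\gamma/\Lambda_{2R}.\tag{12}$$

It remains to show that $\mathbb P_+(\mathrm{split})-\mathbb P_-(\mathrm{split})\to0$.

**Step 3: the limiting law of the Gram function.** Let $v_{\rho,l}$ be the component of $v$ in the $l$-th copy of $\rho$, and let $W_\rho=\sum_lv_{\rho,l}v_{\rho,l}^\top$. Then

$$\psi_v(g)=\sum_\rho\operatorname{tr}\big(W_\rho\,\rho(g)\big).$$

By Fourier inversion, this formula is a linear bijection from tuples of symmetric matrices onto $V$. It maps tuples of positive definite matrices to positive functions. In particular, if $\bar\psi_q=\mathbb E_0\psi_v$, then $\bar\psi_q/q$ converges to the positive function $\psi_\infty$ given by $W_\rho=r_\rho S_\rho/d_\rho$.

The $W_\rho$ are independent Wishart matrices of size at most 2. A standardized Wishart matrix of fixed size converges in total variation to a nondegenerate Gaussian symmetric matrix. This follows from its density, Stirling's formula and Scheffé's lemma. The scale matrix of $W_\rho$ tends to $S_\rho$ in all three experiments, and (10) gives the shift of the mean. Hence $\zeta_v=(\psi_v-\bar\psi_q)/\sqrt q$ satisfies

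$$\zeta_v\to\mathcal N\big(h(\mathbf 1_e\pm\mathbf 1_w),\,\Omega\big)\quad\text{in total variation under }\mathbb P_\pm,\tag{13}$$

with a common covariance $\Omega\succ0$ on $V$. The two limits differ only by a shift in the coordinate $w$.

**Step 4: the protocol cannot see this shift.** For fixed $v$, consider the probability of "split" over $Q$ and the randomness of the protocol. By Lemma A.3 and the invariance of Haar measure, it depends only on $\psi_v$. Write it as $F_q(\zeta_v)$, and set $F_q=0$ at points not of the form $\zeta_v$.

Let $m=2\lfloor\min_\rho N_\rho/4\rfloor$. Then $m\asymp q$, $m\le q$ and $md_\rho\le N_\rho$ for every $\rho$. Fix $\sigma>0$ so small that $\psi_\infty\pm\sigma\mathbf 1_w$ are positive and $\Omega'=\Omega-\sigma^2\mathbf 1_w\mathbf 1_w^\top\succ0$.

Fix $\zeta\in V$. The positive functions form an open convex cone. So for large $q$, Lemma A.4 applies with

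$$\psi=\bar\psi_q+\sqrt q\,\zeta,\qquad b=\sigma\sqrt{qm/2}.$$

The two players of the game append $N_\rho-md_\rho$ fixed copies of each $\rho$ and pad $u$ with zeros. Their representation is now isomorphic to $\mathcal R$. They rotate everything by a shared Haar matrix, form covariances as in (4), and run the given protocol without showing it that matrix.

By Lemma A.3, given the inputs of the game, the output is "split" with probability $F_q(\zeta+\sigma\tau\mathbf 1_w)$. Since $B=o(m^2)$, Lemma 4.3 with $\lambda=2h/\sigma$ yields

$$\mathbb E\big[(L-1)F_q(\zeta+\sigma\tau\mathbf 1_w)\big]\to0.\tag{14}$$

The left side is bounded by 2 in absolute value. By dominated convergence, (14) also holds when $\zeta$ is drawn independently from $\mathcal N(h(\mathbf 1_e-\mathbf 1_w),\Omega')$.

For this $\zeta$, the density of $\zeta+\sigma\tau\mathbf 1_w$ is an average of translates of a fixed Gaussian density. Weak convergence of $\tau$ gives pointwise convergence of this density, and hence convergence in total variation. Without the tilt, $\tau\Rightarrow\mathcal N(0,1)$ and the limit is $\mathcal N(h(\mathbf 1_e-\mathbf 1_w),\Omega)$. With the tilt, $\tau\Rightarrow\mathcal N(2h/\sigma,1)$ and the limit is $\mathcal N(h(\mathbf 1_e+\mathbf 1_w),\Omega)$.

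These are the two limits in (13). Since $0\le F_q\le1$, (14) gives $\mathbb P_+(\mathrm{split})-\mathbb P_-(\mathrm{split})\to0$. Together with (12), this proves the theorem. ∎

### A.5. Proof of Theorem 4.5 and Corollary 4.7

By Theorem 4.4 and Lemma A.2, success at $\gamma$ requires $\sqrt2\,\gamma/\Lambda_{2R}\ge\underline\gamma$. By Theorem 4.1, it also requires $\gamma\ge\underline\gamma$. Appendix A.2 gives the upper bound, and (3) gives the order of $\gamma_R^*$. ∎

In Corollary 4.7, DiffS is correct with probability $0.99$ under $\mathbb P_0$. Under $\mathbb P_+$, the expansion in Appendix A.2 with $G=I$ shows that it is correct with probability at least $\Phi(5-z_{0.01})-o(1)$, which eventually exceeds $0.99$.

By (3), $\Lambda_{2R}\ge150$, so $d<0.048$ in Theorem 4.4. A subquadratic protocol is therefore correct with probability at most

$$\max_{t\in[0,1]}\tfrac12\big(1-t+\Phi_d(t)\big)+o(1)=\Phi(d/2)+o(1),$$

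and $\Phi(0.024)<0.51$. ∎

## B. Limitation Discussion

- **Asymptotic Regime:** The parameters $M,\kappa,R,\delta$ are arbitrary but fixed as $q\to\infty$. We make no claim when they grow with $q$.
- **Worst-Case Designs:** The lower bound uses specially chosen, dependent designs and allows singleton subgroups. It need not apply when all clients share one covariance, or when every subgroup is known to be large.
- **The Exact Constant:** For two clients, our bounds differ by the factor $\sqrt2$ and by one unit in the index of $\Lambda$. For larger $M$, there is also the bounded ratio $\overline\gamma/\underline\gamma$. We do not determine $\gamma_R^*$ exactly.
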